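# Minimizing the average waiting time for three regular polygons is binary NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Three regular polygons with $m_1,m_2,m_3$ vertices are inscribed in a circle. How should they be rotated to minimize the sum of the $p$th powers of the distances between adjacent vertices? For $p=2$ this asks for the least average waiting time at a station served by three routes with constant headways. For two polygons Burkard gave an explicit optimal schedule.

We prove that the problem for three polygons, with the vertex numbers written in binary, is NP-hard for every fixed real $p\ge2$. The same holds for every fixed number $r\ge3$ of regular polygons, and for integer $p\ge2$ the decision problem is NP-complete. In contrast, for fixed $r$ the minimum distance can be maximized and the maximum distance minimized in polynomial time.

*Keywords:* Cyclic scheduling; Regular polygons; Computational complexity; Continued fractions

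## 1. Introduction

Suppose that several train routes share a station and that each route has a constant headway. Cerny [4] asked how the routes should be shifted against each other. If the common period is drawn as a circle, the trains of one route form a regular polygon, and a timetable is a choice of one rotation for each polygon.

A timetable is judged by the distances $u_1,u_2,\dots$ between adjacent vertices. The usual criterion is

$$f_p=\sum_k u_k^{\,p}.\tag{1.1}$$

The value $f_2$ is proportional to the average waiting time of a passenger who arrives at a random moment. The limiting cases $p=-\infty$ and $p=\infty$ stand for maximizing the smallest distance (the safety interval) and minimizing the largest distance (the maximum waiting time).

One line of research has looked for explicit solutions. Burkard [3] solved the case of two regular polygons: on a circle of length $A$, an offset of $A/(2\operatorname{lcm}(m_1,m_2))$ is optimal for all these criteria at once. Hurink [10] found the optimal safety interval for three regular polygons. Beyond this, the account in [11] lists only special cases.

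A second line has developed enumerative methods, beginning with Guldan [9] and Vince [20]. Brucker, Burkard and Hurink [2] split the set of schedules into local regions on which (1.1) is convex, and Hurink [11] described and counted these regions. For $r$ polygons there are at most $(\prod m_i)(\sum m_i)^{r-2}$ of them. For fixed $r$ this bound is polynomial in the $m_i$, but exponential in the number of digits that specify regular polygons.

NP-hardness is known for irregular polygons [2]. It is also known for the safety interval of regular polygons, which contains the problem of choosing disjoint residue classes [13]. Both results use an unbounded number of polygons. They leave room for a formula like Burkard's for any fixed number of regular polygons.

We show that for the average waiting time this hope fails already for three polygons. With the vertex numbers written in binary, minimizing (1.1) for three regular polygons is NP-hard for every fixed real $p\ge2$. Unless P = NP, the least average waiting time is therefore not given by any formula in $m_1,m_2,m_3$ that can be evaluated in polynomial time. This rules out, for example, every fixed expression in arithmetic operations, integer parts, greatest common divisors, minima and Dedekind sums.

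The closest hardness results concern lattice points. Minimizing the number of lattice points in a translate is NP-hard for plane polygons with an unbounded number of vertices (Eisenbrand and Hähnle [5]), and for polytopes in $\mathbb R^6$ with at most 64 vertices (Nguyen and Pak [17]). The second result uses the quadratic congruence problem of Manders and Adleman [15], whose input also consists of three integers. These reductions build a polytope from gadgets, whereas we can choose only three vertex numbers.

Some ingredients of our proof are borrowed. Nguyen and Pak [16] store a hard instance in a continued fraction. The passage from Partition to a nearest lattice vector problem goes back to van Emde Boas [7]. Our error estimate is of a kind familiar from the theory of good lattice points [18].

Section 2 states the problem and the main theorem. Section 3 contains the reduction. Section 4 treats the local problems and completes the proof. It also derives polynomial algorithms for $p=\pm\infty$ and fixed $r$ from known results on integer programming. Section 5 closes with open questions.

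## 2. Formulation of the problem

Let $P_1,\dots,P_r$ be regular polygons with $m_1,\dots,m_r$ vertices on the circle $\mathbb R/A\mathbb Z$. A route with one train per period is a polygon with one vertex. A *schedule* $t\in\mathbb R^r$ puts the vertices of $P_i$ at the points $t_i+(A/m_i)\mathbb Z$. Let $U(t)$ be the multiset of distances between adjacent vertices, where coinciding vertices have distance zero, and put

$$f_p(t)=\sum_{u\in U(t)}u^p .$$

The average waiting time is $f_2(t)/(2A)$. The length $A$ only scales the criterion, so we may choose it as convenient. We may also assume $t_r=0$.

**Problem RP$(r,p)$.** *Given positive integers $m_1,\dots,m_r$ in binary, find a schedule that minimizes $f_p$. In the decision version, rational numbers $A>0$ and $z$ are also given, and the question is whether $\min_t f_p(t)\le z$.*

An optimal schedule need not be rational, so we state the hardness of the search problem for approximate solutions. Let $M=\max_i m_i$.

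**Theorem 2.1.** *Fix an integer $r\ge3$ and a real number $p\ge2$.*

(1) *It is NP-hard to find a rational schedule for RP$(r,p)$ whose value is at most $1+M^{-2}$ times the minimum.*

(2) *If $p$ is an integer, the decision version of RP$(r,p)$ is NP-complete.*

We write $\|x\|$ for the distance from $x$ to the nearest integer, $|v|$ for the Euclidean norm, and $e(x)=\exp(2\pi\mathrm ix)$. Unless stated otherwise, constants implied by $O(\cdot)$ and positive constants called $c$ depend only on $p$ and $r$.

## 3. The structure of the problem with three polygons

For three polygons $f_p$ is a Fourier series over a plane lattice. The large coefficients lie on or near three lines, and continued fractions govern how closely the lattice approaches these lines.

We will choose $m_1,m_2,m_3$ so that one continued fraction has many large partial quotients. Each of them assigns a "digit" to a schedule, at a cost proportional to the square of that digit. A large common divisor of $m_1$ and $m_2$ imposes a linear congruence on the digits. A continued fraction with bounded partial quotients keeps the remaining terms small. Minimizing $f_p$ then amounts to finding a short solution of the congruence.

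### 3.1. The Fourier expansion of the criterion function

Let $A=m_3\ge m_1,m_2$ and $\mu_i=m_i/m_3$. Then all distances are at most 1. A *frequency* is a vector $\nu=(k_1\mu_1,k_2\mu_2,k_3\mu_3)$ with $k\in\mathbb Z^3$ and $\nu_1+\nu_2+\nu_3=0$. Define the even function

$$\chi(x)=2\pi x\int_0^1s^{p-2}\sin(2\pi xs)\,ds .$$

Put $\kappa=\gamma=1$ if $p=2$, and put $\kappa=0$, $\gamma=\min(1,p-2)$ if $p>2$. Then

$$|\chi(x)|\le2\ \text{ for all }x,\qquad \chi(x)=\kappa-\cos2\pi x+O(|x|^{-\gamma})\ \text{ for }|x|\ge1.\tag{3.1}$$

Indeed, for $p=2$ we have $\chi(x)=1-\cos2\pi x$. For $p>2$, integration by parts gives

$$\chi(x)=-\cos2\pi x+(p-2)\int_0^1s^{p-3}\cos(2\pi xs)\,ds .$$

The last term has absolute value at most 1. Its decay follows by cutting the integral at $1/|x|$ and applying the second mean value theorem to the upper part.

**Lemma 3.1.** *There is an absolutely convergent expansion $f_p(t)=\sum_\nu C(\nu)\cos(2\pi\nu\cdot t)$ over all frequencies, with the following properties.*

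(1) *If $\nu_1\nu_2\nu_3\ne0$, then*
$$C(\nu)=\frac{p(p-1)\,m_3\mu_1\mu_2}{8\pi^4\,\nu_1\nu_2\nu_3}\sum_{i=1}^3\frac{\chi(\nu_i)}{\nu_i}.$$

(2) *If $\nu=(x,-x,0)$ with $x\neq0$, then*
$$C(\nu)=\frac{m_3\mu_1\mu_2}{2\pi^2x^2}\bigl(1+O(1/|x|)\bigr).$$

(3) *The terms with $\nu_2=0$ add up to $\sum\varphi(u)$, where $u$ runs over the distances in the schedule of $P_1$ and $P_3$ alone and*
$$\varphi''(u)=p(p-1)u^{p-2}(1-\mu_2u),\qquad\varphi(0)=\varphi'(0)=0.$$
*The same holds with the indices 1 and 2 interchanged.*

**Proof.** Let $W(s)=\sum_{u\in U(t)}\max(u-s,0)$. Then

$$f_p(t)=p(p-1)\int_0^1s^{p-2}W(s)\,ds.\tag{3.2}$$

The number $W(s)$ is the measure of the set of points $x$ for which $[x-s,x]$ contains no vertex. Hence

$$W(s)=\int_0^{m_3}\prod_{i=1}^3h_i\bigl(\mu_i(x-t_i)\bigr)\,dx,$$

where $h_i$ is the indicator function of $(\mu_is,1)+\mathbb Z$. Its Fourier coefficients are

$$\hat h_i(0)=1-\mu_is,\qquad \hat h_i(k)=\frac{e(-k\mu_is)-1}{2\pi\mathrm ik}\quad(k\ne0).$$

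We obtain

$$W(s)=m_3\sum_\nu\hat h_1(k_1)\hat h_2(k_2)\hat h_3(k_3)\,e(-\nu\cdot t).\tag{3.3}$$

To justify this, note that any two coordinates of $k$ determine the third, and that two of them have order $|k|$. So the terms with $2^j\le|k|<2^{j+1}$ contribute $O((j+1)2^{-j})$ in absolute value, uniformly in $s$, with a constant depending on the $m_i$. Now replace each $h_i$ by its Fejér means and use dominated convergence.

Since $\sum\nu_i=0$, we have $\prod_i(e(-\nu_is)-1)=-2\mathrm i\sum_i\sin(2\pi\nu_is)$. In cases (1) and (2), the product of the three coefficients in (3.3) is therefore

$$\frac{\mu_1\mu_2\sum_i\sin(2\pi\nu_is)}{4\pi^3\nu_1\nu_2\nu_3}\qquad\text{and}\qquad\frac{\mu_1\mu_2(1-s)(1-\cos2\pi xs)}{2\pi^2x^2},$$

respectively. For every frequency the product is real and even in $\nu$. Inserting (3.3) into (3.2) gives the expansion and (1). It also gives (2), because $p(p-1)s^{p-2}(1-s)$ has integral 1 and bounded variation.

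Finally, the terms of (3.3) with $\nu_2=0$ add up to $1-\mu_2s$ times the function $W$ of the polygons $P_1,P_3$ alone. This gives (3). □

### 3.2. The construction of the instance

We start from the NP-complete problem Partition [8]. Given integers $b_1,\dots,b_n\ge0$, it asks for signs $\varepsilon_j=\pm1$ with $\sum\varepsilon_jb_j=0$. By doubling the length of the list with zeros, we may assume that a solvable instance has a solution with $\sum\varepsilon_j=0$.

Let $B$ be the least power of 2 with $B\ge\max(B_0,2^n,b_1,\dots,b_n)$, where $B_0=B_0(p,r)$ is a sufficiently large constant. The notation $o(\cdot)$ refers to $B\to\infty$, uniformly in the Partition instance and in the schedule. We will often use $n\le\log_2B$. Put

$$R=B^3,\qquad g=R^{n+2},\qquad N=g^3,\qquad J=2n+2 .$$

*Step 1: the linear forms.* Call $d\in\mathbb R^J$ *admissible* if $d_1,d_J\in\frac12+\mathbb Z$ and all other entries are integers. The forms

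$$E_j(d)=d_{1+j}-2B(d_1+d_{1+n+j})\quad(j=1,\dots,n),\qquad E_{n+1}(d)=\sum_{j=1}^nb_jd_{1+j}$$

take integer values on admissible vectors. Define rational numbers $\tau_1,\dots,\tau_J$ by the identity

$$\sum_{i=1}^J\tau_id_i=\sum_{j=1}^{n+1}R^{-j}E_j(d)+\frac1{2g}\sum_{i=1}^Jd_i .$$

Then $g\tau_i\in\frac12+\mathbb Z$ for all $i$.

*Step 2: a continued fraction with small partial quotients.* Let $F=4^{2^l}$, with $l$ minimal such that $F\ge N^{2J}$. Then $F<N^{4J}$, and so $\log F=O(\log^3B)$. Put

$$\beta=\sum_{j=0}^l4^{-2^j}=\frac GF .$$

The integer $G$ is odd and $\frac14<\beta<\frac13$. By Shallit [19], all partial quotients of $\beta$ are at most 6. More precisely, the expansion for $l=1$ is $[0;3,5]$, and increasing $l$ by one turns $[0;c_1,\dots,c_k]$ into $[0;c_1,\dots,c_{k-1},c_k+1,c_k-1,c_{k-1},\dots,c_1]$. It follows that

$$|X|\,|\beta X+Y|\ge\tfrac18\quad\text{for all integers }X,Y\text{ with }X\ne0,\ \beta X+Y\ne0.\tag{3.4}$$

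For $|X|\ge F$ this is trivial. Otherwise, let $Q\le|X|<Q'$, where $Q,Q'$ are denominators of consecutive convergents. Then $\|\beta X\|\ge\|\beta Q\|\ge1/(Q+Q')\ge1/(8Q)$.

*Step 3: a continued fraction with large partial quotients.* Put $N_2=\dots=N_J=N$, $q_{J+1}=0$, $q_J=1$, and

$$q_{i-1}=N_iq_i-q_{i+1}\tag{3.5}$$

for $i=J,\dots,2$. Consecutive $q_i$ are coprime, $q_{i-1}\ge(N-1)q_i$, and $q_1\le N^{J-1}$.

Let $\zeta_{J+1}=2$. For $i=J,\dots,1$, let $\zeta_i$ be the least number with $\zeta_i\ge\zeta_{i+1}$ and $\zeta_iq_i\in\tau_i+2\mathbb Z$. Since $\zeta_i-\zeta_{i+1}<2/q_i$, we have $2\le\zeta_1<5$ and $(\zeta_1-\zeta_i)q_i=O(1/N)$.

Choose an odd integer $q_0\equiv-q_2\pmod{q_1}$ with $|q_0-F/\zeta_1|\le2q_1$. This is possible because $q_1$ and $q_2$ are not both even. Put $N_1=(q_0+q_2)/q_1$. Then $N_1\ge N$, and (3.5) also holds for $i=1$. Define

$$\zeta=F/q_0,\qquad w_i=\zeta q_i\quad(i=1,\dots,J).$$

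We have $\zeta-\zeta_1=O(q_1/F)$ and $q_1^2/F\le N^{-2}$. Hence $1<\zeta<6$, and $w_i$ lies within $O(1/N)$ of $\tau_i+2\mathbb Z$. This has two consequences. First,

$$gw_i\ge g,\qquad\|gw_i-\tfrac12\|=O(g^{-2}).\tag{3.6}$$

Second, for every admissible $d$,

$$\sum_iw_id_i\equiv\sum_jR^{-j}E_j(d)+\frac1{2g}\sum_id_i+O\Bigl(\frac1N\sum_i|d_i|\Bigr)\pmod1.\tag{3.7}$$

*Step 4: the polygons.* Put

$$\alpha=q_1/q_0,\qquad\Delta=\beta-\alpha,\qquad D=Gq_0-Fq_1=\Delta Fq_0,\qquad S=gF .$$

Then $\frac15<\Delta<\frac13$. With $a_1=SD-1$ and $a_2=SD+1$, the vertex numbers are

$$m_1=a_2S,\qquad m_2=a_1gD,\qquad m_3=a_1a_2q_0.\tag{3.8}$$

They have $O(n^2\log B)$ digits and can be computed in polynomial time. Both $\mu_1=S/(a_1q_0)$ and $\mu_2=gD/(a_2q_0)$ are at most $\frac14$. Moreover $m_3\ge S^2$ and $m_3\mu_1\mu_2=\Delta S^2$.

**Lemma 3.2.** *The frequencies of the instance* (3.8) *are exactly the vectors $S\,(\ell_1(v),\ell_2(v),\ell_3(v))$ with $v=(X,Y)\in\mathbb Z^2$, where*

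$$\ell_1(v)=\alpha X+Y,\qquad\ell_2(v)=\Delta X,\qquad\ell_3(v)=-(\beta X+Y).$$

**Proof.** Let $\sum k_im_i=0$. The numbers $g$ and $S$ are powers of 2. So $a_1$ is coprime to $m_1$, $a_2$ is coprime to $m_2$, and $g$ is coprime to $m_3$. Each of $a_1,a_2,g$ divides the other two vertex numbers. Hence $k=(a_1k_1',a_2X,gk_3')$ with integers $k_1',X,k_3'$, and the equation becomes

$$F(k_1'-q_1X)+q_0(k_3'+GX)=0 .$$

Since $F$ and $q_0$ are coprime, this is equivalent to $k_1'=q_1X+q_0Y$ and $k_3'=-GX-FY$ for an integer $Y$. Multiplying by the $\mu_i$ gives the claim. □

### 3.3. The criterion function of the instance

We single out the following vectors of $\mathbb Z^2$:

$$v_0=(0,1),\quad v_1=(1,0),\quad v_{i+1}=N_iv_i-v_{i-1}\ \ (i=1,\dots,J),\quad v_*=(F,-G).$$

All of them are primitive. Let $X_i$ be the first coordinate of $v_i$. By (3.5) and induction,

$$\ell_1(v_i)=q_i/q_0,\qquad X_{i+1}\ge(N-1)X_i,\qquad X_{i+1}q_i-X_iq_{i+1}=q_0.\tag{3.9}$$

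In particular $X_{J+1}=q_0$. The forms $\ell_1,\ell_2,\ell_3$ vanish on $v_{J+1},v_0,v_*$, respectively. The vectors $v_1,\dots,v_J$ are pairwise nonparallel, and none of the three forms vanishes on any of them.

Call $v\in\mathbb Z^2$ *ordinary* if it is not an integer multiple of any of $v_0,\dots,v_{J+1},v_*$. The next lemma will show that ordinary vectors can be neglected.

**Lemma 3.3.** *For each $\ell\in\{\ell_1,\ell_2,\ell_3\}$,*

$$\sum_{v\text{ ordinary}}|v|^{-2}\ell(v)^{-2}=O(\log F).$$

**Proof.** For $\ell_2$ the sum is at most $25\sum_{X\ne0}X^{-2}\sum_Y(1+Y^2)^{-1}=O(1)$. So let $\ell\in\{\ell_1,\ell_3\}$. By homogeneity it suffices to sum over primitive ordinary vectors $v=(X,Y)$. These satisfy $|\ell(v)|\ge1/F$, and we claim that

$$|v|\,|\ell(v)|\ge\tfrac18.\tag{3.10}$$

For $\ell_3$ this follows from (3.4). For $\ell_1$, take the largest $i$ with $X_i|\ell_1(v)|\le\frac12$. We have $0\le i\le J$, because $X_0=0$ and $X_{J+1}|\ell_1(v)|\ge1$. The determinant $X_i\ell_1(v)-Xq_i/q_0$ of $v_i$ and $v$ is a nonzero integer, so $|X|q_i/q_0\ge\frac12$. On the other hand, (3.9) and the choice of $i$ give $q_i/q_0\le2/X_{i+1}<4|\ell_1(v)|$. This proves (3.10).

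Now group the vectors by the conditions $V/2<|v|\le V$ and $L/2<|\ell(v)|\le L$, where $V\ge1$ and $L\ge1/F$ are powers of 2. A group lies in the parallelogram $|X|\le V$, $|\ell|\le L$, of area $4VL$. This parallelogram contains at most $2+8VL$ primitive vectors. Indeed, unless they are all collinear, vectors that are consecutive in angular order span nonoverlapping triangles with the origin, each of area at least $\frac12$.

By (3.10) a nonempty group has $VL\ge\frac18$, so it contributes $O(1/(VL))$. For each $j\ge-3$ there are at most $j+1+\log_2F$ groups with $VL=2^j$. Summing over $j$ completes the proof. □

For a schedule $t$ with $t_3=0$, define the *phase* of $v$ by

$$\langle v,t\rangle=S\bigl(\ell_1(v)t_1+\ell_2(v)t_2\bigr).$$

Define $y_0,\dots,y_{J+1},y_*\in(-\frac12,\frac12]$ by the following congruences modulo 1:

$$y_i\equiv\langle v_i,t\rangle\quad(i=1,\dots,J),\qquad y_i\equiv\langle v_i,t\rangle-\tfrac12\quad(i=0,\ J+1,\ *).$$

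Put $\rho=24/(p(p-1))$ and $K=\rho\Delta S^2$. Finally, let

$$H(y)=y^2(3-4|y|),\ \ h=3\quad\text{if }p=2,\qquad H(y)=y^2(1-2y^2),\ \ h=1\quad\text{if }p>2.$$

For $|y|\le\frac12$ we have $H(y)\ge y^2/2$ and $H(y)=hy^2(1+O(|y|))$.

**Theorem 3.1.** *For the instance* (3.8) *there are a number $\Psi$ and functions $\Pi_1,\Pi_2$ on $(-\frac12,\frac12]$, with $\Pi_i(0)=0$ and $\Pi_i(y)\ge cS^2y^2$, such that every schedule with $t_3=0$ satisfies*

$$Kf_p(t)=\Psi+\Pi_1(y_0)+\Pi_2(y_{J+1})+\rho g^2y_*^2+\sum_{i=1}^J\bigl(1+O(g^{-\gamma})\bigr)N_i^2H(y_i)+O(\log F).\tag{3.11}$$

**Proof.** By Lemmas 3.1 and 3.2,

$$Kf_p(t)=\sum_{v\in\mathbb Z^2}T(v)\cos2\pi\langle v,t\rangle,$$

where $T(v)$ is $K$ times the coefficient of the frequency belonging to $v$. If none of the numbers $\ell_i=\ell_i(v)$ vanishes, then

$$T(v)=\frac{3\Delta^2}{\pi^4\,\ell_1\ell_2\ell_3}\sum_{i=1}^3\frac{\chi(S\ell_i)}{\ell_i}.\tag{3.12}$$

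We split the series into four parts and collect all terms that do not depend on $t$ in $\Psi$.

*(a) Ordinary vectors.* The three forms have bounded coefficients, and any two of them have determinant $\pm\Delta$. So at least two of the numbers $|\ell_i(v)|$ are at least $c|v|$. By (3.1) and (3.12),

$$T(v)=O\Bigl(\sum_i|v|^{-2}\ell_i(v)^{-2}\Bigr).$$

By Lemma 3.3 these terms contribute $O(\log F)$.

*(b) Multiples of $v_0$ and of $v_{J+1}$.* The multiples of $v_0$ contribute a continuous, even, 1-periodic function of $\langle v_0,t\rangle=St_1$. Lemma 3.1(3) describes this function.

A vertex of $P_1$ can be an integer only if $St_1\in\mathbb Z$. So for $0<St_1<1$, each of the $m_1$ vertices of $P_1$ stays inside its own unit interval and cuts it into two parts $u$ and $1-u$. Since $\varphi''(u)+\varphi''(1-u)\ge c$, the second derivative of the function with respect to the phase is at least $cKm_1/S^2\ge cK$. The function is symmetric about the phase $\frac12$. Subtracting its value there leaves $\Pi_1(y_0)$ with the stated properties.

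For $v_{J+1}$ the phase is $gDt_2$, and a vertex of $P_2$ can be an integer only if this phase is an integer. Since $m_2/(gD)^2\ge1$, the same argument gives $\Pi_2(y_{J+1})$.

*(c) Multiples of $v_*$.* Lemma 3.1(2), with $|x|=|j|SF\Delta$, gives

$$T(jv_*)=\frac{\rho g^2}{2\pi^2j^2}\bigl(1+O(1/(SF))\bigr)\qquad(j\ne0).$$

We use the identity

$$\sum_{j\ne0}\frac{\cos2\pi j\omega}{2\pi^2j^2}=\|\omega-\tfrac12\|^2-\frac1{12}.$$

Since $g^2\le SF$, these terms contribute a constant plus $\rho g^2y_*^2+O(1)$.

*(d) Multiples of $v_i$, $1\le i\le J$.* For $v=jv_i$ with $j\ge1$, we have $\ell_1=jq_i/q_0$ and $\ell_2=j\Delta X_i$. Thus $\ell_1/\ell_2=O(1/N)$ and $\ell_3=-\ell_2(1+O(1/N))$. By (3.9),

$$\frac{q_0}{q_iX_i}=N_i-\frac{X_{i-1}}{X_i}-\frac{q_{i+1}}{q_i}=N_i\bigl(1+O(1/N)\bigr).$$

Also $S\ell_1=jgw_i$. Hence (3.12) becomes

$$T(\pm jv_i)=-\frac{3N_i^2}{\pi^4j^4}\bigl(\chi(jgw_i)+O(1/N)\bigr).$$

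By (3.6), $\cos(2\pi jgw_i)$ differs from $(-1)^j$ by $O(\min(1,j/g^2))=O(\sqrt j/g)$. By (3.1), the last bracket is therefore $\kappa-(-1)^j+O(\sqrt j\,g^{-\gamma})$. Now write $\cos2x=1-2\sin^2x$, and use $\sin^2x\le x^2$ in the error term. Up to a constant, the multiples of $v_i$ contribute

$$\frac{12N_i^2}{\pi^4}\sum_{j\ge1}\bigl(\kappa-(-1)^j\bigr)\frac{\sin^2\pi jy_i}{j^4}+O\bigl(g^{-\gamma}N_i^2y_i^2\bigr).$$

For $|y|\le\frac12$, the Fourier series of the fourth Bernoulli polynomial gives

$$\sum_{j\ge1}\frac{\sin^2\pi jy}{j^4}=\frac{\pi^4}6y^2(1-|y|)^2,\qquad\sum_{j\ge1}(-1)^{j+1}\frac{\sin^2\pi jy}{j^4}=\frac{\pi^4}{12}y^2(1-2y^2).$$

So the main term equals $N_i^2H(y_i)$. Since $H(y)\ge y^2/2$, the error can be written as in (3.11). □

### 3.4. The digits of a schedule

The *digits* of a schedule are the numbers

$$d_i=N_iy_i-y_{i-1}-y_{i+1}\qquad(i=1,\dots,J).\tag{3.13}$$

The recursion for the $v_i$ shows that they form an admissible vector. For a rational schedule they can be computed in polynomial time.

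Summation by parts and (3.5) give $\sum q_id_i=q_0y_1-q_1y_0-y_{J+1}$. Since $v_*=Fv_1-Gv_0$ and $G$ is odd, we also have $y_*\equiv Fy_1-Gy_0\pmod 1$. Multiplying the first relation by $\zeta$ and combining the two yields

$$y_*\equiv\sum_iw_id_i-\Delta Fy_0+\zeta y_{J+1}\pmod1.\tag{3.14}$$

We first show that every small admissible vector occurs as a vector of digits.

**Lemma 3.4.** *For each admissible $d$ with $\max_i|d_i|\le B$, one can compute in polynomial time a rational schedule $t(d)$ with*

$$Kf_p(t(d))=\Psi+h|d|^2+\rho g^2\Bigl\|\sum_iw_id_i\Bigr\|^2+o(B^2).$$

*If the Partition instance is solvable, then $K\min f_p\le\Psi+hnB^2+o(B^2)$.*

**Proof.** Put $y_0=y_{J+1}=0$ and solve (3.13) for $y_1,\dots,y_J$. The system is diagonally dominant, so it has a unique solution, and $|y_i|\le B/(N-2)$. Hence $N_iy_i=d_i+O(B/N)$. Define $t(d)$ by

$$St_1=\tfrac12,\qquad S(\alpha t_1+\Delta t_2)=y_1,\qquad t_3=0.$$

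Since $d$ is admissible, induction on $i$ shows that $y_0,\dots,y_{J+1}$ are the numbers attached to this schedule in Section 3.3. The first claim now follows from (3.11) and (3.14), because $n(g^{-\gamma}+B/N)=o(1)$ and $\log F=o(B^2)$.

Suppose that $\sum\varepsilon_jb_j=0$ and $\sum\varepsilon_j=0$. Take

$$d_1=d_J=\tfrac12,\qquad d_{1+j}=\varepsilon_jB,\qquad d_{1+n+j}=(\varepsilon_j-1)/2\qquad(j=1,\dots,n).$$

Then all $E_j(d)$ vanish, $\sum d_i=O(n)$, and $|d|^2=nB^2+O(n)$. By (3.7), $\|\sum w_id_i\|=O(n/g)$. This proves the second claim. □

Conversely, every sufficiently good schedule displays a solution in its digits.

**Lemma 3.5.** *If $Kf_p(t)\le\Psi+h(n+2)B^2$, then the numbers $\varepsilon_j=d_{1+j}/B$ formed from the digits of $t$ solve the Partition instance.*

**Proof.** Apart from $\Psi$ and the final error term, all terms on the right of (3.11) are nonnegative. Therefore

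$$|y_0|+|y_{J+1}|=O(nB/S),\qquad|y_*|=O(nB/g),\qquad|y_i|=O(nB/N)\quad(1\le i\le J).$$

Using $H(y)=hy^2(1+O(|y|))$ in (3.11), we get $\sum N_i^2y_i^2\le(n+2)B^2+o(B^2)$. Since $|d_i-N_iy_i|\le1$, it follows that

$$|d|^2\le(n+3)B^2,\qquad\sum_i|d_i|=O(nB).\tag{3.15}$$

Recall that $S=gF$. Now (3.14) and (3.7) give

$$\Bigl\|\sum_{j=1}^{n+1}R^{-j}E_j(d)\Bigr\|=O(nB/g).$$

The sum on the left is an integer multiple of $R^{-(n+1)}=B^3/g$. So it is an integer. Furthermore,

$$|E_j(d)|\le2B\sum_i|d_i|=O(nB^2)<R.$$

Integrality of the sum implies that $R$ divides $E_{n+1}(d)$, and hence $E_{n+1}(d)=0$. In the same way $E_n(d),\dots,E_1(d)$ vanish, one after the other.

Since $d_1\in\frac12+\mathbb Z$, the equations $E_j(d)=0$ for $j\le n$ say that each $d_{1+j}$ is an odd multiple of $B$. If one of them were different from $\pm B$, we would have $|d|^2\ge(n+8)B^2$, contrary to (3.15). So all $\varepsilon_j$ are signs, and $E_{n+1}(d)=0$ means $\sum\varepsilon_jb_j=0$. □

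**Proof of Theorem 2.1(1).** First let $r=3$. Take the instance (3.8) with $A=M=m_3$, and let $t$ be a rational schedule within the factor $1+M^{-2}$ of the minimum. Rotate it so that $t_3=0$.

All distances are at most 1, so $\min f_p\le M$. Hence $Kf_p(t)$ exceeds $K\min f_p$ by at most $K/M\le4$. If the Partition instance is solvable, Lemmas 3.4 and 3.5 show that the digits of $t$ give a solution. We can therefore decide Partition by computing these digits and testing them.

For $r>3$, add $r-3$ polygons with one vertex each. Inserting a vertex into an interval of length at most 1 lowers $f_p$ by at most $1-2^{1-p}$, with equality at the midpoint of a unit interval. Every schedule of $P_1,P_2,P_3$ has at least $m_3-m_1-m_2\ge r$ distances equal to 1. So the minimum decreases by exactly

$$(r-3)(1-2^{1-p}).\tag{3.16}$$

Moreover, deleting the new polygons from a schedule does not increase its additive error. The argument for $r=3$ now applies. □

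## 4. Local optimization

In this section $r$ is fixed. Let $A=1$, $t_r=0$ and $L_{ij}=\operatorname{lcm}(m_i,m_j)$. Vertices of $P_i$ and $P_j$ coincide exactly when $L_{ij}(t_j-t_i)\in\mathbb Z$. For regular polygons, the local regions of [2, 11] are thus represented by the full-dimensional polytopes of the form

$$k_{ij}\le L_{ij}(t_j-t_i)\le k_{ij}+1\qquad(1\le i<j\le r),\tag{4.1}$$

with integers $k_{ij}$. The cyclic order of the vertices is constant in the interior of such a region.

Let $t$ be an interior point, and let $U_{ij}(t)$ be the multiset of distances that lead from a vertex of $P_i$ to an immediately following vertex of $P_j$. On the whole region we have

$$f_p(t+x)=\sum_{i,j}\ \sum_{u\in U_{ij}(t)}(u+x_j-x_i)^p.\tag{4.2}$$

### 4.1. Integer exponents

Although (4.2) has exponentially many terms, its coefficients can be found quickly. We use Barvinok's theorem [1]: in fixed dimension, the integer points of a rational polytope can be counted in polynomial time.

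**Lemma 4.1.** *Fix $r$ and an integer $p\ge2$. For a rational schedule $t$, the value $f_p(t)$ can be computed in polynomial time. If no vertices coincide, so can the coefficients of the polynomial* (4.2).

**Proof.** The positive distances correspond bijectively to the vectors $k\in\mathbb Z^r$ with $0\le k_r<m_r$ for which the open intervals

$$\bigl(t_i+k_i/m_i,\ t_i+(k_i+1)/m_i\bigr)\qquad(i=1,\dots,r)$$

have a common point. The distance $u(k)$ is the length of their intersection.

Classify these vectors by the first index $i$ with the largest left endpoint and the first index $j$ with the smallest right endpoint. Each class is the set of integer points of a rational polytope, since strict inequalities can be tightened after clearing denominators. On each class $u(k)$ is an affine function. Let $Q$ be a common denominator of its coefficients.

For $0\le a\le p$, the number $Q^a\sum_ku(k)^a$ counts the integer vectors $(k,z_1,\dots,z_a)$ with $k$ in the class and $1\le z_1,\dots,z_a\le Qu(k)$. So all these power sums can be computed in polynomial time. They determine $f_p(t)$ and, if no vertices coincide, the coefficients of (4.2). □

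**Proof of Theorem 2.1(2).** For hardness, take the instance (3.8) with $A=m_3$. Let $d^\circ=(\frac12,0,\dots,0,\frac12)$ and put

$$z=f_p(t(d^\circ))+\frac1K\Bigl(h(n+1)B^2-\rho g^2\Bigl\|\sum_iw_id_i^\circ\Bigr\|^2\Bigr).$$

By Lemma 4.1 this rational number can be computed in polynomial time. By Lemma 3.4,

$$Kz=\Psi+h(n+1)B^2+o(B^2).$$

Lemmas 3.4 and 3.5 now show that $\min f_p\le z$ if and only if the Partition instance is solvable. For $r>3$, add polygons as before and subtract (3.16) from $z$.

For membership in NP, scale to $A=1$ and guess an interior point of a region (4.1) that contains an optimal schedule in $[0,1]^r$. The average of the vertices of the region is such a point and has polynomial size. From it we compute (4.1) and (4.2).

It remains to decide whether the polynomial (4.2) takes a value at most $z$ on the region. The degree, the number of variables and the number of inequalities are all fixed. By quantifier elimination over the reals, the answer is a fixed Boolean combination of polynomial sign conditions on the coefficients. It can therefore be evaluated in polynomial time. □

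For integer $p\ge2$ and fixed $r$, each local problem is thus easy, and the difficulty lies in choosing the region. Enumerating the regions takes time polynomial in $M$. So the binary encoding cannot be dropped from Theorem 2.1(2) unless P = NP.

For these $p$, high precision is also necessary for hardness. Let $A=M$. Moving $P_i$ by $\delta$ changes $W(s)$ by at most $2m_i\delta$, and so by (3.2) it changes $f_p$ by at most $2pm_i\delta$. Convexity gives $f_p\ge Mr^{1-p}$. Hence it suffices to try $O(1/\varepsilon)$ equally spaced values of each $t_i\in[0,M/m_i]$ to obtain a $(1+\varepsilon)$-approximation. By Lemma 4.1 this takes time polynomial in $\log M$ and $1/\varepsilon$.

### 4.2. The max min ($p=-\infty$) and the min max ($p=\infty$) problem

The two limiting criteria behave differently. This follows from two known algorithms. By Lenstra [14], mixed integer linear programs with a fixed number of integer variables can be solved in polynomial time. By Kannan [12] (see also [6, Theorem 4.2]), sentences of the form

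$$\forall y\in\mathcal Q\cap\mathbb Z^a\ \ \exists x\in\mathbb Z^b:\quad Cx+C'y\le C''\tag{4.3}$$

can be decided in polynomial time for fixed $a$ and $b$. Here $\mathcal Q$ is a rational polyhedron and the system of inequalities is rational.

**Theorem 4.1.** *For every fixed number of regular polygons, with vertex numbers in binary, an optimal schedule for $p=-\infty$ or for $p=\infty$ can be found in polynomial time.*

**Proof.** Let $A=1$. For $p=-\infty$ we maximize $\delta$ subject to $0\le t_i\le1$, $0\le\delta\le1/M$, and

$$\delta\le t_j-t_i-k_{ij}/L_{ij}\le1/L_{ij}-\delta,\qquad k_{ij}\in\mathbb Z\quad(i<j).$$

This program has $\binom r2$ integer variables.

For $p=\infty$, let $L=\operatorname{lcm}(m_1,\dots,m_r)$. On a region (4.1), minimizing the largest distance $w$ is a linear program with coefficients $0,\pm1$ and right-hand sides in $\frac1L\mathbb Z$. By Cramer's rule, some globally optimal pair $(t,w)$ lies in $[0,1]^{r+1}$ on the grid of mesh $1/(D_rL)$, where the integer $D_r$ depends only on $r$.

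A schedule $t$ has a distance of at least $w>0$ if and only if some $k\in\mathbb Z^r$ satisfies

$$t_j+(k_j+1)/m_j-t_i-k_i/m_i\ge w\qquad\text{for all }i,j.$$

The statement that all grid schedules in a given box have such a distance is of the form (4.3). Bisection on $w$ gives the optimal value. Bisection on the coordinates of the box then gives an optimal schedule. □

## 5. Conclusion

We have determined the complexity of the three classical criteria for every fixed number $r$ of regular polygons with vertex numbers in binary. The safety interval and the maximum waiting time can be optimized in polynomial time for every fixed $r$. The average waiting time has Burkard's explicit solution for $r=2$, and its decision problem is NP-complete for every $r\ge3$. The hardness extends to all real exponents $p\ge2$ in the sense of Theorem 2.1(1).

Two questions remain open. The first concerns finite exponents below 2. For $1<p<2$ the function $\chi$ is unbounded, so the digits receive very different weights and our reduction does not apply. The second concerns common divisors. Every two of the numbers (3.8) have a large common divisor, and the proof depends on this. It would be interesting to know whether the average waiting time can be minimized in polynomial time for three pairwise coprime vertex numbers.
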